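\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\def\P{\operatorname{\bf P}}
\def\E{\operatorname{\bf E}}
\def\up{\overline}
\def\low{\underline}
\def\Y{{\cal Y}}
\def\X{{\cal X}}
\def\F{{\cal F}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Asymptotic Learnability of Restless Bandits with Stationary Ergodic Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study restless bandits whose arms form an unknown stationary ergodic
process. The agent competes with the best policy that knows the distribution
and may switch arms according to everything it has seen. Ortner, Ryabko, Auer
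and Munos asked in 2012 whether sublinear regret is possible here. We show that
it is: one deterministic policy has sublinear regret, in expectation and almost
surely, in every such bandit. We also determine how far this can be improved.
There is no universal rate. Moreover, Algoet's pathwise optimality theorem
fails under bandit feedback: with one constant arm and one finite-valued
ergodic arm, it can happen that every policy is overtaken by another one by a
linear amount, infinitely often and with positive probability, even if the
distribution is known.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A radio that listens to one channel at a time learns only about the channel it
uses, while all the channels keep changing. This is a \emph{restless bandit}.
When rewards are dependent over time, switching between the arms can be much
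better than staying with the best one, and an arm may be worth pulling only for
what it reveals. The natural opponent for a learner is then the best policy
that knows the distribution. We ask whether this opponent can be matched when
nothing is assumed beyond stationarity and ergodicity.

\paradot{Learning approaches under dependence}
With full information the answer is classical. For a stationary ergodic
process, choosing the conditionally best action is asymptotically at least as
good as any other strategy on almost every path, and for finitely many actions
and bounded rewards its performance can be attained without knowing the
distribution \cite{Algoet92,Algoet94}. Van Handel \cite{vanHandel} studies this
pathwise optimality under partial observations that do not depend on the
actions. He shows that it can fail for an agent that does not see its rewards.

With bandit feedback, Ortner, Ryabko, Auer and Munos \cite{ORAM} obtain regret
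$\tilde O(\sqrt n)$ against the best policy when the arms are independent
finite Markov chains. In their last section they ask whether asymptotically
sublinear regret is possible for stationary ergodic arms. Asymptotic optimality
is known for finite connected POMDPs \cite{EKM}. For $\varphi$-mixing arms with
summable coefficients, Gr\"unew\"alder and Khaleghi \cite{GK} compete with the
arm of highest mean. They bound its distance from the best policy by
$2n\varphi_1$, which is linear in $n$; see also \cite{Khaleghi}. Universal
contextual bandits \cite{BHJ} allow very general context processes, but compete
with fixed maps from contexts to arms. We know of no earlier answer to the
question of \cite{ORAM}.

Our starting point is the work of Ryabko and Hutter \cite{RH06,RH08} on
environments with arbitrary dependence. Their agent explores only hypotheses
that promise more than the current one, and it abandons a hypothesis once the
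rewards fall behind the promise by more than a small allowance. Such
exploration is cheap however long it lasts. Their theorem needs a countable
class of environments, each of them explorable (see Section~\ref{secSetup}) and
with summable deviation probabilities. Stationary ergodic bandits satisfy none
of these three requirements in general.

\paradot{What's new}
We answer the question of \cite{ORAM} affirmatively by applying the
Ryabko--Hutter rule to finite decision rules in place of environments. The arms
may depend on each other, the rewards may be real-valued, and no mixing is
assumed. The same rule proves a matching converse: no policy has a larger lower
average reward than ours, not even on an event of small positive probability.

Our policy is deterministic. Once the approximation by finite decision rules is
made, a randomized learner can also be assembled from adversarial bandit
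algorithms \cite{ACFS,PH}. A deterministic one needs a different argument,
because convergence of the arms' averages is not enough for it
(Claim~\ref{cl:det}).

Our second result is that the pathwise optimality of \cite{Algoet94} has no
bandit counterpart. The counterexample has two independent arms and finite
alphabets, and the agent sees every reward it earns.

\paradot{Contents}
Section~\ref{secNot} fixes the model and Section~\ref{secSetup} the notions of
optimality. Section~\ref{secMain} states the positive result, explains its
proof informally and gives its consequences. Section~\ref{secNec} shows that it
is tight, and Section~\ref{secDisc} lists what remains open. The two theorems
are proved in the appendices.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation \& Definitions}\label{secNot}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

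\paradot{Sequences}
As in \cite{RH06}, $y_{<i}:=y_1\dots y_{i-1}$ and $r_{k..n}:=r_k+\dots+r_n$.
Time intervals consist of integers, and $|I|$ is the number of steps in $I$.
Logarithms are binary.

\paradot{Bandits}
The set of arms $\Y$ is finite. A \emph{percept} $x=(r,o)\in\X:=[0,1]^2$
consists of a reward and an observation. Any finite or standard Borel set of
observations can be coded in $[0,1]$. A \emph{bandit} is a random sequence
$\omega=(\omega_t)_{t\in\mathbb Z}$ with $\omega_t=(x_t(y))_{y\in\Y}$, where
$x_t(y)$ is the percept offered by arm $y$ at step $t$. It is \emph{stationary}
if its law is invariant under the shift $T$, and \emph{ergodic} if in addition
all invariant events have probability $0$ or $1$.

\paradot{Policies}
At step $t=1,2,\dots$ the agent chooses $y_t$ and receives $x_t(y_t)$ only. A
deterministic policy gives $y_t$ as a Borel function of the earlier choices and
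percepts. A general policy may also use a random seed independent of $\omega$.
The reward of policy $p$ at step $t$ is $r^p_t$. When two policies are
compared, they run on the same $\omega$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setup}\label{secSetup}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For a stationary bandit put
\[
 \low V(p):=\liminf_n\tfrac1n r^p_{1..n},\qquad
 \up V(p):=\limsup_n\tfrac1n r^p_{1..n},\qquad
 v_n:=\sup_p\E r^p_{1..n}.
\]
The policy in the supremum may depend on the distribution and on $n$. Running
one policy after another shows that $v_{n+m}\ge v_n+v_m$. By Fekete's lemma the
\emph{optimal value}
\[
 V^*:=\lim_n v_n/n=\sup_n v_n/n
\]
exists. The \emph{regret} of $p$ is $nV^*-r^p_{1..n}$, as in \cite{ORAM}. Its
expectation is at least $v_n-\E r^p_{1..n}$, the regret used in \cite{GK}. The
regret is bounded above by $o(n)$ exactly when $\low V(p)\ge V^*$.

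Following \cite{RH06}, a bandit is \emph{explorable} if there are a policy $p$
and a constant $V$ such that $\low V(p)=\up V(p)=V$ a.s., and $\up V(q)\le V$
a.s.\ for every policy $q$. For a stationary bandit, Fatou's lemma shows that
$V\le V^*$. A policy that can serve as $p$ in every bandit of a class is
\emph{self-optimizing} for that class. The following notion, from
\cite{Algoet94,vanHandel}, compares policies at equal times.

\begin{definition}[pathwise optimality]
A policy $p$ is \emph{pathwise optimal} if for every policy $q$,
\[
 \limsup_n\tfrac1n\big(r^q_{1..n}-r^p_{1..n}\big)\le0\quad\text{a.s.}
\]
\end{definition}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}\label{secMain}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem}[stationary$\Rightarrow$sublinear regret]\label{th:main}
There is a deterministic policy $p^*$, depending only on $\Y$, such that
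\begin{itemize}
\item[(i)] $nV^*-\E r^{p^*}_{1..n}=o(n)$ in every stationary bandit;
\item[(ii)] $\low V(p^*)=V^*$ a.s.\ in every ergodic bandit.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{appA}, and its idea is as follows. Call a finite
decision rule, restarted periodically, an \emph{expert}. Countably many experts
suffice to approach $V^*$. The agent tries them on a fixed set of times of
density zero, chosen so that the ergodic theorem still holds along it. The
latest measured average of an expert is its \emph{promise}. Each promise
converges to the truth, but at an unknown speed, so the highest current promise
may always be a false one.

In each interval $(2^i,2^{i+1}]$ the agent therefore goes through the experts
in decreasing order of promise. It dismisses expert number $e$ when that expert
is more than $2^{i-e}$ behind its promise. A fixed good expert is eventually
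never dismissed, so only experts promising at least as much are used. Each fixed
expert falls behind by $o(2^i)$, and the allowances are summable over $e$. By
dominated convergence, all the experts together fall behind by $o(2^i)$.

Since $V^*$ is defined through expectations, a policy might conceivably stay
above it on some of the paths. The dismissal rule excludes this.

\begin{proposition}[converse]\label{prop:conv}
In an ergodic bandit, $\low V(q)\le V^*$ a.s.\ for every policy $q$.
\end{proposition}

\begin{proof}
Suppose not. By Fubini's theorem we may fix the seed and assume that $q$ is
deterministic. Then there are $c>V^*$ and $M$ such that
\[
 A:=\{\omega: r^q_{1..n}\ge cn-M\text{ for all }n\}
\]
has positive probability. Define a randomized policy $q'$ that makes one
arbitrary move and then proceeds in attempts. An attempt that begins after step
$s$ draws $u$ uniformly from $(s,2s]$ and waits until step $u$ is over. It then
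runs $q$ afresh, and it ends as soon as the first $n$ steps of this run have
earned less than $cn-M$, for some $n$.

An attempt lasts forever exactly when $T^u\omega\in A$. By Birkhoff's theorem,
for almost every $\omega$ the proportion of such $u$ in $(s,2s]$ tends to
$\P(A)>0$. Given such an $\omega$, some attempt therefore lasts forever with
probability $1$. Hence $\low V(q')\ge c$ a.s., and Fatou's lemma gives
$V^*\ge c$, a contradiction.
\end{proof}

\begin{corollary}[self-optimizing policy]\label{cor}
In every stationary bandit, $\low V(q)\le\low V(p^*)$ a.s.\ for every policy
$q$. In particular, $p^*$ is self-optimizing for the class of all explorable
stationary bandits.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main}(ii) and Proposition~\ref{prop:conv} to each ergodic
component. In an explorable bandit this gives
$V\le\low V(p^*)\le\up V(p^*)\le V$ a.s.
\end{proof}

\paradot{Independent arms}
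Independent stationary ergodic arms are jointly stationary, but they need not
be jointly ergodic, as periodic arms show. Theorem~\ref{th:main}(i) and
Corollary~\ref{cor} apply to them in all cases.

\paradot{Markov arms of unknown order}
Let each arm be driven by its own irreducible finite Markov chain, hidden or
observed, with an unknown number of states. This includes irreducible chains of
any finite order. For arbitrary initial states, the law of
$(\omega_t)_{t\ge1}$ is absolutely continuous with respect to the stationary
one. The inequality of Corollary~\ref{cor} thus holds from every initial state.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tightness of the Main Theorem}\label{secNec}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

With full information, Proposition~\ref{prop:conv} holds for $\up V$ as well,
and a pathwise optimal policy exists \cite{Algoet94}. Bandit feedback destroys
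both properties.

\begin{theorem}[no pathwise optimal policy]\label{th:neg}
There is an ergodic bandit with two arms, one constant and the other taking
finitely many values, such that
\begin{itemize}
\item[(i)] for some $\gamma>0$ and some deterministic policy $q$ we have
$\up V(q)\ge V^*+\gamma$ a.s., so the bandit is not explorable;
\item[(ii)] no policy, deterministic or randomized, is pathwise optimal.
\end{itemize}
\end{theorem}

Appendix~\ref{appB} gives the construction. Time is divided into nested
intervals, each with a secret key. The key of an interval gives cheap access to
the keys of its subintervals, and the keys of the shortest intervals tell when
the second arm pays. There is no top interval from which to begin. An agent can,
however, enter at any level by a gamble: it watches a small fixed fraction of
the preceding interval and hopes that this is the relevant fraction. Gambling
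does not pay on average, but a win lifts the average reward over the whole past
above $V^*$. A persistent gambler wins infinitely often, and no policy can keep
up with all gamblers.

Next, the term $o(n)$ cannot be replaced by any rate. Results of this kind are
familiar for ergodic processes, and we include a proof for completeness.

\begin{proposition}[no rate]
For every policy $p$ and every positive sequence $\eps_n\to0$ there is an
ergodic two-armed bandit, with one constant arm, in which a.s.\
$nV^*-r^p_{1..n}\ge n\eps_n$ for all large $n$.
\end{proposition}

\begin{proof}
We may assume $\eps_n\ge n^{-1/2}$. Choose increasing integers $\ell_k\ge k+2$
such that $\eps_n\le2^{-k-6}$ for $n>2^{\ell_k}$. Let $b=(b_{k,i})$ be an array
of bits and $\theta$ a uniformly distributed $2$-adic integer. The first arm
pays $1/2$. If $\theta+t=2^k(2i+1)$ with $k\ge1$, the second arm pays
$b_{k,\,i\bmod2^{\ell_k}}$ at step $t$ and the opposite bit at step $t+1$. For
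fixed $b$ this bandit is a factor of $\theta\mapsto\theta+1$, hence ergodic.

Always choosing the better arm earns $3n/4+O(1)$. Outside a set of times of
arbitrarily small density the rewards are periodic, and a periodic policy has
the right phase with positive probability. So $V^*=3/4$ by
Proposition~\ref{prop:conv}.

Let $F_n$ be the number of entries of $b$ used in steps $1,\dots,n$. For
$2^{\ell_{k-1}}<n\le2^{\ell_k}$, row $k$ alone gives
$F_n\ge n2^{-k-2}\ge8n\eps_n$. Now let the entries be independent fair bits.
When an entry is used for the first time, $p$ chooses the worse arm, and loses
$1/2$, with conditional probability $1/2$. By the strong law its regret is
a.s.\ at least $(1/4-o(1))F_n-O(1)$. Fubini's theorem gives a fixed array $b$
with the same property.
\end{proof}

Finally, Theorem~\ref{th:main} uses more of stationarity than the existence of
time averages.

\begin{claim}[convergent averages are not enough]\label{cl:det}
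No deterministic policy attains the larger of the two limiting averages for all
pairs of reward sequences whose averages converge.
\end{claim}

\begin{proof}
Let the first arm pay $1/2$. If the second always pays $0$, the policy must
pull it on a set $S$ of density zero. Now let the second arm pay $0$ on $S$ and
$1$ elsewhere. The policy acts as before and earns $1/2$ on average, while the
second arm has average $1$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}\label{secDisc}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In a stationary restless bandit, knowing the distribution improves neither the
limiting expected average reward nor the lower average reward on almost any
path. The stronger goal of pathwise optimality can be out of reach even with
that knowledge.

The policy $p^*$ is computable when the percepts take finitely many rational
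values, but it is far too slow for practical use. It would be interesting to
find the best regret rates under mixing assumptions. Another question is which
ergodic bandits are explorable. Our counterexample is built on nested periodic
grids and is not mixing. We do not know whether every finite-valued mixing
bandit has a pathwise optimal policy.

\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:main}}\label{appA}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the ergodic theorem for moving averages \cite{BJR} in the following
form, which is a special case of the theorem for tempered F{\o}lner sequences
\cite[Thm.~1.2]{Lindenstrauss}.

\begin{quote}
(MA) Let $S$ be an invertible probability-preserving map and $f$ a bounded
measurable function. Let $F_1,F_2,\dots$ be finite nonempty intervals of
nonnegative integers such that $|F_k|\to\infty$ and
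$F_1\cup\dots\cup F_{k-1}\subset[0,C|F_k|]$ for a constant $C$. Then
$|F_k|^{-1}\sum_{l\in F_k}f\circ S^l$ converges a.s.\ to the conditional
expectation of $f$ given the $S$-invariant events.
\end{quote}

\paradot{Experts}
A \emph{rule} of length $m$ is a deterministic policy for $m$ steps which, for
some $k$, uses each percept $(r,o)$ only through
$(\lfloor2^kr\rfloor,\lfloor2^ko\rfloor)$. There are countably many rules. Let
$f_b(\omega)$ be the total reward of rule $b$ in steps $1,\dots,m$. In every
stationary bandit,
\begin{equation}\label{eq:dense}
 \sup\{\E f_b: b\text{ has length }m\}=v_m .
\end{equation}
Indeed, deterministic policies $q$ suffice in the definition of $v_m$. For a
fixed string $y_{<i}$ with $i\le m$, the next choice of $q$ is a finite-valued
Borel function of $x_1(y_1),\dots,x_{i-1}(y_{i-1})$. By martingale convergence
it equals a function of the rounded percepts with probability tending to $1$ as
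$k\to\infty$. There are finitely many such strings. So some rule makes the same
$m$ choices as $q$ with probability arbitrarily close to $1$.

An \emph{expert} is a rule $b$ of length $m$ together with a phase
$\varphi\in\{1,\dots,m\}$. It runs $b$ afresh on each \emph{block}
$[\varphi+lm,\varphi+(l+1)m)$, $l\in\mathbb Z$. Number the experts
$e=1,2,\dots$. Write $m_e$ for the length of $e$ and $g^e_t$ for its reward at
step $t$, which is a function of $\omega$ alone. To \emph{follow} $e$ means to
pull a default arm until a block of $e$ begins, and from then on to act as $e$.
This earns $g^e_t$ at all but at most $m_e$ initial steps.

The reward of block $l$ is $f_b\circ T^{\varphi-1}\circ(T^m)^l$. By Birkhoff's
theorem for $T^m$, the limit $c_e:=\lim_n\frac1n g^e_{1..n}$ exists a.s., and
$\E c_e=\E f_b/m$. Put $W:=\sup_ec_e$. Shifting $\omega$ only permutes the
phases, so $W\circ T=W$ a.s. By \eqref{eq:dense},
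\begin{equation}\label{eq:W}
 \E W\ge V^*.
\end{equation}

\paradot{The policy}
Fix a sequence $e_1,e_2,\dots$ containing every expert infinitely often. Each
expert has a promise $\hat c_e$, initially $0$. Steps $1$ and $2$ use the
default arm. For $i\ge1$, \emph{epoch} $i$ is $(2^i,2^{i+1}]$, and it is played
as follows.
\begin{enumerate}
\item \emph{Audit.} If $i=2^k$ with $k\ge1$, follow $e_k$ for the first
$2^{i/2}$ steps. Set $\hat c_{e_k}$ to the average reward obtained.
\item \emph{Ranking.} Order the experts $1,\dots,i$ by decreasing promise,
breaking ties by number.
\item \emph{Play.} Follow the experts in this order until the epoch ends. If
$e$ was taken up at step $s$, its \emph{deficit} after step $n$ is
$(n-s+1)\hat c_e-r_{s..n}$. As soon as the deficit exceeds $2^{i-e}$, dismiss
$e$ and take up the next expert. If none is left, use the default arm.
\end{enumerate}
The dismissal rule adapts condition $(i)$ of the exploration phase in
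\cite{RH06}. Hypotheses that bid for control by promising rewards also appear
in \cite{ODC}, and sparse forced sampling goes back to \cite{Robbins}.

\paradot{Promises converge}
Put $a_k:=2^{2^k}$. The $k$th audit occupies $A_k=(a_k,a_k+a_{k-1}]$. Fix $e$,
and let $F_k$ be the set of indices of its blocks contained in $A_k$. Then
$|F_k|\ge a_{k-1}/m_e-2$, while all earlier $F_{k'}$ lie in
$[0,2a_{k-1}/m_e]$. After finitely many $k$ are dropped, (MA) applies with
$S=T^{m_e}$. The limit in (MA) is the same as in Birkhoff's theorem, and at
most $2m_e$ steps of $A_k$ lie outside complete blocks. Hence $\hat c_e\to c_e$
a.s.

\paradot{Deficits are small}
Fix an $\omega$ for which $\frac1ng^e_{1..n}\to c_e$ and $\hat c_e\to c_e$ for
all $e$. With the promises used in the ranking of epoch $i$, let
\[
 \Delta_e(i):=m_e+\max_{2^i<s\le n\le2^{i+1}}
 \big|(n-s+1)\hat c_e-g^e_{s..n}\big|.
\]
For each fixed $e$, the two convergences give $\Delta_e(i)=o(2^i)$. The deficit
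of $e$ in epoch $i$ never exceeds $\Delta_e(i)$. It grows by at most $1$ per
step, so it never exceeds $2^{i-e}+1$ either. At any moment of the epoch, the
deficits of the experts taken up so far therefore add up to at most
\[
 i+2^i\sum_{e\ge1}\min\{2^{-i}\Delta_e(i),\,2^{-e}\}=o(2^i),
\]
by dominated convergence.

Now fix an expert $e$. For large $i$ we have $e\le i$ and
$\Delta_e(i)\le2^{i-e}$, so $e$ cannot be dismissed. Every step of the epoch
outside the audit is then given to an expert whose promise is at least
$\hat c_e$. Thus, uniformly over $n$ in epoch $i$,
\[
 r^{p^*}_{2^i+1..n}\ \ge\ (n-2^i)\hat c_e-2^{i/2}-o(2^i)\ =\ (n-2^i)c_e-o(2^i).
\]
Summing over the epochs gives $r^{p^*}_{1..n}\ge nc_e-o(n)$. Since $e$ was
arbitrary, $\low V(p^*)\ge W$ a.s. By \eqref{eq:W} and Fatou's lemma,
\[
 V^*\le\E W\le\E\low V(p^*)\le\liminf_n\tfrac1n\E r^{p^*}_{1..n}
 \le\limsup_n\tfrac1n\E r^{p^*}_{1..n}\le V^*.
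\]
This proves (i), and it shows that $\low V(p^*)=W$ a.s.\ and $\E W=V^*$. In an
ergodic bandit $W$ is a.s.\ constant, which proves (ii). \hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{th:neg}}\label{appB}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Keys will be hidden by adding to them a few secretly chosen bits of a long
random string that is expensive to read. This device is borrowed from Maurer's
randomized cipher \cite{Maurer}.

\paradot{Parameters}
Let $L:=128$, and let $d$ be a sufficiently large integer. Put $N_0:=2^{2d}$,
and $D_j:=2^{d+j}$, $N_j:=D_jN_{j-1}$ for $j\ge1$. With $\lambda_j:=\log N_j$,
define the key lengths
\[
 s_0:=\lambda_0,\qquad s_{j+1}:=\log L+s_j\lambda_j\log(N_j/L).
\]
We have $s_{j+1}\le s_j\lambda_j^2$, and $\lambda_j\le(d+j)^2$. For large $d$
it follows that $\lambda_0^3\le N_0^{0.1}$ and that $\lambda_j^2\le D_j^{0.1}$
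for all $j\ge1$. By induction,
\begin{equation}\label{eq:s}
 s_j\lambda_j\le s_{j+1}\le N_j^{0.1}\qquad(j\ge0).
\end{equation}
Let $\delta_j:=N_j^{-0.3}+LN_j^{-0.8}$. For large $d$ we have
$\sum_j\delta_j\le1/32$. Finally, put $\beta:=18/N_0$ and $\gamma:=1/(16N_0)$.

\paradot{The grid}
Partition $\mathbb Z$ into \emph{$0$-intervals} of length $N_0$, with a uniform
random offset. For $j\ge1$, group the $(j-1)$-intervals into
\emph{$j$-intervals} of $D_j$ consecutive \emph{children}, with an independent
uniform offset. The shift acts on this grid as an odometer, which is ergodic.
From now on ``interval'' means an interval of the grid. The parent of $I$ is
$I^+$, and the \emph{predecessor} of a $j$-interval $I$ is $I-N_j$.

Each $j$-interval is also cut into $L$ consecutive \emph{parts} of equal
length, called parts of level $j$. For $j\ge1$ such a part is a union of
$(j-1)$-intervals. Any two parts are therefore nested or disjoint.

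An interval is \emph{live} if neither it nor any of its ancestors is a first
child. The \emph{header} of a live interval of level at least $1$ is its first
child. Headers are disjoint from each other and from the live $0$-intervals.
For every fixed $t$,
\begin{equation}\label{eq:live}
 \P(\text{the $j$-interval containing $t$ is not live})\le\sum_{i>j}1/D_i=2^{-d-j}.
\end{equation}

\paradot{Keys}
Given the grid, attach independently a fair \emph{noise bit} $\xi_t$ to each
step and a uniform \emph{key} $\kappa(I)\in\{0,1\}^{s_j}$ to each $j$-interval
$I$. The key of a $0$-interval names one of its steps. The key of a
$(j+1)$-interval $J$ names a number $w(J)\in\{1,\dots,L\}$ and an array with
$s_j$ rows, $\lambda_j$ columns and entries in $\{1,\dots,N_j/L\}$.

The \emph{window} of a $j$-interval $I$ is the $j$-interval
$H(I):=I-N_{j+1}$. It lies in the predecessor of $I^+$. Let $P(I)$ be part
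number $w(I^+)$ of $H(I)$. The entries of the array of $I^+$, read as positions
in $P(I)$, are the \emph{marks} of $I$; we call them marks of level $j$. Adding
the noise bits at the marks modulo $2$, row by row, gives $s_j$ bits. Their
bitwise sum with $\kappa(I)$ modulo $2$ is the \emph{ciphertext} $C(I)$.

Each $i$-interval is the window of exactly one interval, so by \eqref{eq:s} it
contains at most $N_i^{0.1}$ marks of level $i$. In a part of level $j$, the
marks of lower levels thus occupy a fraction of at most
$\sum_iN_i^{-0.9}\le1/4$.

\paradot{The bandit}
The first arm always pays $\beta$ and has a constant observation. The second
arm pays $1$ at the step named by the key of each live $0$-interval, and $0$ at
all other steps. Its observation at step $t$ consists of $\xi_t$ and a letter
from $\{0,1,\#\}$. If a live $j$-interval $I$, $j\ge1$, is the $i$th child of
its parent, the letters in its header begin with
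\[
 \#\ \ 1^j0\ \ 1^i0\ \ \kappa(I)\ \ C(I_1)\dots C(I_{D_j}),
\]
where $I_1,\dots,I_{D_j}$ are the children of $I$. This string fits in the
header by \eqref{eq:s} and because $D_{j+1}\le4N_{j-1}^{1/2}$. All remaining
letters are $0$. Note that a ciphertext is displayed only after its window has
ended.

The construction commutes with translations, so the bandit is stationary. Let
$f$ and $g$ be bounded functions of finitely many $\omega_t$. Given the grid,
each depends on finitely many keys and noise bits. By stationarity, the
probability that $f$ and $g\circ T^n$ share one of these tends to $0$. So their
conditional covariance given the grid tends to $0$ in mean. As the grid is
ergodic, the Ces\`aro averages of $\E[f\cdot g\circ T^n]$ tend to $\E f\,\E g$.
Hence the bandit is ergodic.

A pull of the second arm will be called a \emph{look}. If a policy makes
$\Lambda$ looks in its first $n$ steps and $G$ of them pay $1$, then
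\begin{equation}\label{eq:rew}
 r_{1..n}=\beta n+G-\beta\Lambda .
\end{equation}

\paradot{Upper bound on $V^*$}
We show that $V^*\le\beta+\gamma/2$. Fix $n$ and a deterministic policy, which
we may assume makes no looks after step $n$. Condition on the grid until
\eqref{eq:G} below.

A mark of a $j$-interval is \emph{private} if the policy does not look at that
step and the step is not a mark of a level below $j$. The interval is
\emph{safe} if its marks are distinct steps and every row contains a private
mark. Let $\F_I$ be generated by all keys other than $\kappa(I)$ and by the
agent's history before $I$ begins. The key $\kappa(I)$ can place marks only in
the predecessor of $I$, which is disjoint from $H(I)$. So the event that $I$ is
safe belongs to $\F_I$.

\begin{claim}\label{cl:safe}
Let $I$ be live. On the event that $I$ is safe, $\kappa(I)$ is uniform given
$\F_I$.
\end{claim}

\begin{proof}
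Let $I$ have level $j$. Fix the other keys and a sequence of actions before $I$
for which $I$ is safe. Before $I$ begins, $\kappa(I)$ affects the percepts only
through $C(I)$.

We check that a private mark of $I$ enters no other ciphertext $C(J)$ displayed
before $I$. For $J$ of lower level this holds by definition, and different
intervals of level $j$ have disjoint windows. Suppose that $J$ has a higher
level and $H(J)$ meets $H(I)$. Then $H(J)$ contains the predecessor of $I^+$,
so $J^+$ begins no earlier than $I^+$. If $C(J)$ is displayed before $I$, then
$J^+$ begins before $I$, and so it begins exactly where $I^+$ does. But then
$I^+$ lies in the first child of $J^+$, although $I$ is live.

Each row of $C(I)$ thus contains its own fair bit, which affects nothing else
that these actions reveal. Hence the law of the revealed percepts is the same
for every value of $\kappa(I)$. Since the policy is deterministic, every history
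with these actions has the same probability for every value of $\kappa(I)$.
Bayes' rule completes the proof.
\end{proof}

Let $B$ be a live $0$-interval that is safe. Condition on $\F_B$ and on the
noise bits in $B$, which are independent of the keys and of the earlier
history. Let $k$ be the number of looks that the policy would make in $B$ if
none of them paid. By Claim~\ref{cl:safe} it finds the paying step with
probability $k/N_0$. If it fails, it makes $k$ looks, and if it succeeds, it
makes at least $k/2$ on average. Safe $0$-intervals therefore contribute at
most $2\E\Lambda/N_0$ to $\E G$.

It remains to count the unsafe live $0$-intervals that meet $[1,n]$. Call a
part \emph{heavy} if more than half of its steps are looks. In a part of level
$j$ that is not heavy, at most $3/4$ of the steps are looks or marks of lower
levels. Independent uniform marks in such a part violate the definition of
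safety with probability at most
\begin{equation}\label{eq:delta}
 (s_j\lambda_j)^2L/N_j+s_j(3/4)^{\lambda_j}\le\delta_j .
\end{equation}
The first steps of the ancestors of a live $0$-interval tend to $-\infty$. So
the windows of its high ancestors end before step $1$ and contain no looks.
Their marks are independent of the marks of lower levels, so by
\eqref{eq:delta} some ancestor is a.s.\ safe. Consequently, every unsafe live
$0$-interval lies in a \emph{breach}, by which we mean a live unsafe interval
$I$ whose parent is safe.

Say that a part $Q$ is \emph{hot} once $|Q|/4$ looks have been made in it. A
heavy part $P$ is \emph{fresh} if no part strictly containing it is hot when
$P$ ends. For any $I$, the looks and the lower marks in $H(I)$, and the
freshness of its $L$ parts, are determined by $\F_{I^+}$. We divide the
breaches into three kinds.

\smallskip\noindent\emph{(a) $P(I)$ is not heavy.}
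By Claim~\ref{cl:safe} for $I^+$ and by \eqref{eq:delta}, a given live
$j$-interval is such a breach with probability at most $\delta_j$. At most
$n/N_0+2$ intervals of level $0$ meet $[1,n]$. The expected number of them that
lie in such breaches is therefore at most $(n/N_0+2)/32$.

\smallskip\noindent\emph{(b) $P(I)$ is fresh.}
Assign to each fresh part $P$ all the looks in it except the first $|P|/4$.
This gives it more than $|P|/4$ looks. If $P'\subsetneq P$ are both fresh, then
$P$ is not yet hot when $P'$ ends, so all the looks assigned to $P$ come after
$P'$. No look is assigned twice, and $\sum_{P\text{ fresh}}|P|\le4\Lambda$.
When $I^+$ is safe, Claim~\ref{cl:safe} says that $P(I)$ is uniform among the
$L$ parts of $H(I)$, given $\F_{I^+}$. Since $|I|=L|P(I)|$, the expected total
length of the breaches of this kind is at most
\[
 \sum_{I\text{ live}}\frac{|I|}{L}\,
 \E\#\{\text{fresh parts among the $L$ parts of }H(I)\}
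 \ \le\ \E\sum_{P\text{ fresh}}|P|\ \le\ 4\E\Lambda .
\]

\smallskip\noindent\emph{(c) $P(I)$ is heavy but not fresh.}
Among the parts that ever become hot, consider those that are maximal under
inclusion. They exist because hot parts have length at most $4n$. They are
disjoint, so their total length is at most $4\Lambda$. If $I$ has level $j$,
then $P(I)$ lies in such a part $Q$ of some level $k>j$, and so does $H(I)$.
Recall that $I=H(I)+N_{j+1}$. If $k=j+1$, then $I\subset Q+N_k$. If $k>j+1$,
then $N_{j+1}\le|Q|$ and $I\subset Q\cup(Q+|Q|)$. The union of the breaches of
this kind therefore has at most $12\Lambda$ steps.

\smallskip
Each $0$-interval pays at most once. Adding the contributions of the safe
intervals and of the three kinds of breaches, we obtain
\begin{equation}\label{eq:G}
 \E G\le\frac{n/N_0+2}{32}+\frac{2+4+12}{N_0}\,\E\Lambda
 =\frac{\gamma n}2+\frac1{16}+\beta\E\Lambda .
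\end{equation}
Averaging over the grid and using \eqref{eq:rew} gives $V^*\le\beta+\gamma/2$.

\paradot{The gamblers}
Say that an agent \emph{opens} a live interval $I$ of level at least $1$ if it
looks at the marks of all children of $I$ and at the header of $I$. By the end
of the header it can then compute the keys of all the children. The marks in
question lie in the predecessor of $I$ and are determined by $\kappa(I)$.

Suppose that an agent who knows the grid up to the level of $I$ has opened $I$.
For each child other than the first two, it knows the key before the
predecessor of that child begins. So it can open the child or, at level $0$,
look at its paying step. Continuing recursively is called \emph{harvesting}
$I$. Different levels do not interfere, since the agent simply looks whenever
one of them requires it.

Let $n_j:=4N_j$. For a sequence $u=(u_j)_{j\ge2}$ in $\{1,\dots,L\}$, the
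deterministic policy $q^u$ does the following during $(n_{j-1},n_j]$, for each
$j\ge2$. It pulls the first arm at all steps not mentioned.
\begin{enumerate}
\item Look at all steps of $(4N_{j-1},6N_{j-1}]$. They include the whole
$(j-1)$-interval containing step $5N_{j-1}$. If that interval is live, its
header reveals the grid up to level $j$. If no header of a $(j-1)$-interval is
read, do nothing more until step $n_j$.
\item Let $J_j$ be the $j$-interval containing step $3N_j$. It and its
predecessor lie in $(N_j,4N_j]$. In each child of the predecessor, look at all
of part number $u_j$. Then look at the first child of $J_j$.
\item If this shows a header of $J_j$ with $w(J_j)=u_j$, then $J_j$ has been
opened. Harvest it.
\end{enumerate}
By \eqref{eq:live} and the Borel--Cantelli lemma, a.s.\ both the interval in
item 1 and $J_j$ are live for all large $j$. Take such a $j$ with
$w(J_j)=u_j$. For large $d$, at time $n_j$ we have
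\begin{align*}
 G&\ge\frac{N_j}{N_0}\prod_{i\ge1}\Big(1-\frac2{D_i}\Big)\ge\frac{3N_j}{4N_0},\\
 \Lambda&\le6N_{j-1}+N_j\Big(\frac1L+\sum_{i\ge1}\frac1{D_i}
   +\sum_{i\ge0}N_i^{-0.9}+\frac1{N_0}\Big)\le\frac{N_j}{72}.
\end{align*}
The four terms in brackets count the watched parts, the headers, the marks and
the paying steps. By \eqref{eq:rew}, a.s.\ for all large $j$,
\begin{equation}\label{eq:win}
 w(J_j)=u_j\quad\Longrightarrow\quad
 r^{q^u}_{1..n_j}\ge\beta n_j+\frac{N_j}{2N_0}=(\beta+2\gamma)n_j .
\end{equation}
The numbers $w(J_j)$ are independent and uniform. So for every $u$ we have
$\up V(q^u)\ge\beta+2\gamma>V^*+\gamma$ a.s. This proves (i).

\paradot{No policy keeps up with all gamblers}
Suppose that $p$ is pathwise optimal, and put $Z_n:=\frac1nr^p_{1..n}-\beta$.
Comparison with the constant arm gives $\liminf_nZ_n\ge0$ a.s. By bounded
convergence, the negative part of $Z_n$ tends to $0$ in mean. Also
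$\E Z_n\le V^*-\beta\le\gamma/2$. Markov's inequality for the positive part
yields $\limsup_n\P(Z_n>\gamma)\le1/2$. Hence, with probability at least $1/2$,
the set $\{j:Z_{n_j}\le\gamma\}$ is infinite.

Draw the $u_j$ uniformly, independently of each other, of the bandit and of the
seed of $p$. When this set is infinite, it a.s.\ contains infinitely many $j$
with $u_j=w(J_j)$. By \eqref{eq:win} and Fubini's theorem, there is a fixed $u$
such that
\[
 \P\Big(\limsup_n\tfrac1n\big(r^{q^u}_{1..n}-r^p_{1..n}\big)\ge\gamma\Big)\ge\tfrac12 .
\]
This contradicts the pathwise optimality of $p$ and proves (ii). \hfill$\Box$

\end{document}
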